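\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newdefinition{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\begin{frontmatter}

\title{On Throughput Capacity under Arbitrary Coding for a Class of Buffer-Limited MANETs with Logarithmic-Size Packets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a mobile ad hoc network (MANET) with $n$ nodes and relay buffers of $B$ packets, two-hop relaying gives each flow a throughput of order $B/n$. This paper asks how much more an arbitrary protocol can deliver when its headers and control messages must fit in the packets. We consider a cell-partitioned network of constant density with i.i.d.\ mobility, paired traffic, first-in-first-out local queues, unrestricted decoders and packets of $b\ge\log_2 n$ bits. We first prove that every protocol, with any number of hops and any linear or nonlinear coding across flows, has per-flow throughput $O(Bb/n)$ packets per slot. We then construct a distributed protocol with throughput $\Omega((B/n)\log(n/B))$ for $1\le B\le n/2$. Hence, for $b=\Theta(\log n)$ and $B\le n^{1-\varepsilon}$ with $\varepsilon>0$ fixed, the information-theoretic throughput capacity is $\Theta(B\log n/n)$. In this regime coding improves on the best forwarding scheme by a factor of order exactly $\log n$, even when each relay stores a single packet.
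\end{abstract}

\end{frontmatter}

\section{Introduction}\label{section:introduction}

In a mobile ad hoc network (MANET), data reaches its destination by being stored and carried by other nodes. Storage is therefore a communication resource, just as bandwidth is. A capacity theory for such networks has to account for this resource, and also for the signalling overhead of the protocols that use it \cite{Andrews}.

The classical results assume unlimited storage. Gupta and Kumar \cite{Gupta} showed that the per-node throughput of a static network vanishes as the number of nodes $n$ grows. Grossglauser and Tse \cite{Grossglauser} showed that two-hop relaying keeps it constant when the nodes move. Neely and Modiano \cite{Neely} found the exact forwarding capacity of the cell-partitioned model.

Herdtner and Chong \cite{Herdtner} observed that this benefit of mobility depends on large buffers. For packet forwarding with relay buffers of size $B$, they bounded the per-node throughput by $O(\sqrt{B/n})$. Liu, Sheng, Xu, Li and Jiang \cite{Liu} then derived a closed form for the throughput of two-hop relaying in a buffer-limited cell-partitioned network, and obtained the scaling law $\Theta(B/n)$. No forwarding scheme has a better order in their model. Only $O(nB)$ packets are available for transmission in a slot, and each shares a cell with its destination with probability $O(1/n)$.

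This count fails once nodes may code, because one stored packet can then be useful to many destinations. The possible gain is large. In a broadcast erasure channel with rare receptions, coding based on who has overheard what yields a gain almost linear in the number of receivers \cite{Gatzianas,Wang}. The receivers must be told how to decode, and this cost is usually removed by letting the packet length grow while the number of users stays fixed. In a scaling law the number of users grows, so the cost cannot be removed in this way. To our knowledge, it has remained open whether $B/n$ is a limit of the network or only of forwarding.

This paper studies the question in the network model of \cite{Liu}, with packets of $b\ge\log_2 n$ bits. A node knows for free only the time, a public random string, its current cell and the other occupants of that cell. Everything else must be transmitted. The contributions are as follows.
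\begin{itemize}
\item We prove that every protocol has per-flow throughput $O(Bb/n)$ (Theorem~\ref{theorem:upper}). The bound allows nonlinear coding across flows, any number of hops, overhearing, and unlimited delay and decoder memory.
\item We give a distributed protocol with throughput $\Omega((B/n)\log(n/B))$ for $1\le B\le n/2$ (Theorem~\ref{theorem:lower}). All of its feedback and bookkeeping is carried in the packets and stored in the relay buffers.
\item The two bounds show that the capacity is $\Theta(B\log n/n)$ when $b=\Theta(\log n)$ and $B\le n^{1-\varepsilon}$ (Theorem~\ref{theorem:main}). This is the packet size at which a packet holds a constant number of node addresses. For all $b=n^{o(1)}$ and $B\le n/2$, they determine the capacity up to a factor $n^{o(1)}$.
\end{itemize}

Section~\ref{section:preliminaries} gives the models and definitions. Section~\ref{section:upper} proves the upper bound. Section~\ref{section:server} develops the protocol and derives the capacity. Section~\ref{section:discussions} discusses the scope of the results, Section~\ref{section:related} reviews related work, and Section~\ref{section:conclusion} concludes.

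\section{Preliminaries}\label{section:preliminaries}

This section defines the network and the class of protocols. Table~\ref{table:notations} lists the main notations. Entropy and mutual information are measured in nats.

\begin{table}[t]
\centering
\caption{Main notations}\label{table:notations}
\begin{tabular}{ll}
\hline
Symbol & Quantity\\
\hline
$n$, $M$, $d$ & Number of nodes, number of cells, density $n/M$\\
$B$, $b$ & Relay buffer size in packets, packet size in bits\\
$\bar v$, $W_v$ & Partner of node $v$, message sent from $\bar v$ to $v$\\
$S_v(t)$, $Y_v(t)$ & State and observation of $v$ in slot $t$\\
$T_c$ & Throughput capacity over all protocols\\
\hline
\end{tabular}
\end{table}

\subsection{System Models}

Time is slotted and the network has $M=m^2$ cells. In each slot, each of the $n$ nodes is placed in a uniformly random cell, independently of everything else. We write $\xi_t$ for the vector of positions in slot $t$. The density $d=n/M$ stays in a fixed interval $[d_1,d_2]\subset(0,\infty)$, and $n$ is sufficiently large. Implied constants depend only on $d_1$ and $d_2$ unless stated otherwise.

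As in the local transmission case of \cite{Neely,Liu}, $n$ is even and the nodes form \emph{couples} $\{1,2\},\{3,4\},\dots$. Each node $v$ wants a message $W_v$ from its partner $\bar v$. The $n$ messages are independent and uniformly distributed.

\subsection{Node Model and Buffer Constraint}

A packet is a string of $b\ge\log_2 n$ bits. Before the first slot, each source encodes its message into an arbitrary sequence of packets and places them in an unlimited first-in-first-out local queue. Only the head packet is accessible, and the node may remove it at the end of any slot.

Each node also has a relay buffer of $Bb$ bits, where $B\ge1$ is an integer. The buffer is initially zero and may hold anything. The \emph{state} $S_v(t)$ consists of the buffer and the head packet of $v$ at the start of slot $t$. It has $(B+1)b$ bits.

\subsection{Protocols}

Each cell carries one packet per slot. Formally, a cell $c$ with occupant set $\Gamma$ carries a \emph{transcript}
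\[
X_t(c,\Gamma)\in\{0,1\}^b,
\]
which may be any function of $t$, $c$, $\Gamma$ and $(S_u(t))_{u\in\Gamma}$. This covers a single transmission as well as a conversation of $b$ bits in total. The function is specified for every $(c,\Gamma)$, so $X_t(c,\Gamma)$ is also defined for configurations that do not occur.

Every $v\in\Gamma$ observes $Y_v(t)=(c,\Gamma,X_t(c,\Gamma))$. As a function of $t$, $S_v(t)$ and $Y_v(t)$, it then rewrites its buffer and decides whether to remove its head packet. The \emph{view} of $v$ is
\[
V_v(t)=\bigl(W_{\bar v},Y_v(1),\dots,Y_v(t)\bigr).
\]
After $L$ slots, the decoder of $v$ estimates $W_v$ from $V_v(L)$. The decoder has unlimited memory, but it supplies nothing to the relay buffer. All of these functions may depend on a public random string that is independent of the messages and positions.

\subsection{Basic Definitions}

\textbf{Throughput}: A per-flow throughput of $\lambda$ packets per slot is \emph{achievable} if there are protocols with $L\to\infty$ that deliver messages of at least $\lambda bL$ bits each, with error probability tending to zero.

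\textbf{Throughput Capacity}: The \emph{throughput capacity} $T_c$ is the supremum of the achievable throughputs. Unlike the quantity of the same name in \cite{Liu}, it is not tied to a routing scheme.

\section{Throughput Capacity Analysis}\label{section:upper}

\begin{theorem}\label{theorem:upper}
In the network of Section~\ref{section:preliminaries}, for all $B\ge1$ and $b\ge\log_2 n$,
\[
T_c=O\!\left(\frac{Bb}{n}\right).
\]
\end{theorem}

The proof introduces a fictitious observer who reads the states of a few random nodes in each slot. This observer collects only $O(Bb)$ bits per slot. Working backwards in time, we replace the observations of all $n$ destinations by the single record of this observer.

The replacement is not free. A protocol can react to the meetings that really took place, so a real meeting can be worth more than a fictitious one. We show that each nat which the observer's later record reveals about the real positions is worth $O(b)$ nats to all destinations together. The record cannot reveal more than its own entropy, and this gives the theorem.

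\subsection{Two Inequalities}

For $x,y\ge0$ let
\[
\phi(x,y)=x\ln(x/y)-x+y,
\]
with $\phi(0,y)=y$ and $\phi(x,0)=\infty$ for $x>0$. This function is nonnegative, jointly convex and homogeneous of degree one. Summing it over the entries of two probability vectors gives their relative entropy.

\begin{lemma}\label{lemma:scalar}
Let $a>0$, $\ell\ge2$, $x\ge0$, $z>0$ and $0\le y\le e^{\ell}z$. Then
\[
\phi(x,z)\le e^a\phi(y,z)+(1+\ell/a)\,\phi(x,y).
\]
\end{lemma}

\begin{lemma}\label{lemma:cells}
Let $\xi$ be a vector of $n$ independent uniform positions in $M\ge2$ cells, and let $\Gamma_c$ be the occupant set of cell $c$. For finitely valued random variables $F$ and $Z$, with $F$ independent of $\xi$,
\[
\sum_c I(\Gamma_c;Z\mid F)\le5\,I(\xi;Z\mid F).
\]
\end{lemma}

Both lemmas are proved in \ref{appendix:inequalities}.

\subsection{Replacing Meetings by Probes}

Fix a protocol of length $L$. We may fix the public random string without increasing the error probability. Let $F_t$ consist of all messages and $\xi_1,\dots,\xi_{t-1}$. It determines every state $S_u(t)$ and every view $V_u(t-1)$, and it is independent of $\xi_t$.

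The occupant set of a cell has law $\mu(\Gamma)=M^{-|\Gamma|}(1-1/M)^{n-|\Gamma|}$. For $s\ge0$,
\begin{equation}\label{eq:mgf}
\sum_\Gamma e^{s|\Gamma|}\mu(\Gamma)\le\exp\bigl(d(e^s-1)\bigr),
\qquad \mu(\emptyset)\ge4^{-d}.
\end{equation}
Choose a constant $\eta\in(0,1]$ with $\exp(d_2(e^\eta-1))\le1+4^{-d_2}$. By (\ref{eq:mgf}), we obtain a probability law $\mu^*$ by setting $\mu^*(\Gamma)=e^{\eta|\Gamma|}\mu(\Gamma)$ for $\Gamma\ne\emptyset$ and giving the remaining mass to $\emptyset$.

For each $t$, draw a uniform cell $c_t^*$ and a set $\Gamma_t^*\sim\mu^*$, independently of each other and of everything else. The \emph{probe} of slot $t$ is
\[
Z_t=\bigl(c_t^*,\Gamma_t^*,(S_u(t))_{u\in\Gamma_t^*}\bigr).
\]
Probes have no effect on the protocol. Write $Z=(Z_1,\dots,Z_L)$ and $Z_{>t}=(Z_{t+1},\dots,Z_L)$.

By (\ref{eq:mgf}), $\E|\Gamma_t^*|=O(1)$. By symmetry each node lies in $\Gamma_t^*$ with probability $O(1/n)$, so $H(c_t^*,\Gamma_t^*)=O(\log n)$. Therefore
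\begin{equation}\label{eq:entropy}
H(Z)=O(LBb).
\end{equation}
Define the potential
\[
\Psi_t=\sum_v I\bigl(W_v;V_v(t),Z_{>t}\bigr),\qquad 0\le t\le L.
\]

\begin{lemma}\label{lemma:step}
For $1\le t\le L$,
\[
\Psi_t-\Psi_{t-1}\le O(b)\,I(\xi_t;Z_{>t}\mid F_t)+O(1).
\]
\end{lemma}

\begin{proof}
Let $\pi(c,\Gamma)$ be the conditional probability, given $(F_t,Z_{>t})$, that cell $c$ has occupant set $\Gamma$ in slot $t$. Put
\[
\Delta(c,\Gamma)=\E\,\phi\bigl(\pi(c,\Gamma),\mu(\Gamma)\bigr).
\]
Lemma~\ref{lemma:cells} gives
\begin{equation}\label{eq:delta}
\sum_{c,\Gamma}\Delta(c,\Gamma)\le5\,I(\xi_t;Z_{>t}\mid F_t).
\end{equation}

Fix $v$ and let $U=(V_v(t-1),Z_{>t})$. The contribution of $v$ to $\Psi_t-\Psi_{t-1}$ is
\begin{equation}\label{eq:contribution}
I(W_v;Y_v(t)\mid U)-I(W_v;Z_t\mid U).
\end{equation}
For each possible observation $y=(c,\Gamma,x)$ with $v\in\Gamma$, let $\chi_y$ be the indicator of $X_t(c,\Gamma)=x$. It is a function of $F_t$. Define
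\[
P_y=\E[\pi(c,\Gamma)\chi_y\mid W_v,U],\qquad
Q_y=\E[\mu(\Gamma)\chi_y\mid W_v,U],
\]
and $R_y=\E[Q_y\mid U]$. Since $(W_v,U)$ is a function of $(F_t,Z_{>t})$, we have $P_y=\Pr[Y_v(t)=y\mid W_v,U]$. Joint convexity of $\phi$ and $\sum_x\chi_{(c,\Gamma,x)}=1$ give
\begin{equation}\label{eq:jensen}
\sum_x\E\,\phi\bigl(P_{(c,\Gamma,x)},Q_{(c,\Gamma,x)}\bigr)\le\Delta(c,\Gamma).
\end{equation}

\emph{The value of the probe.} Let $\Gamma'=\Gamma_t^*\cup\{v\}$, and consider the fictitious observation $Y^*=(c_t^*,\Gamma',X_t(c_t^*,\Gamma'))$. Since $U$ determines $S_v(t)$, this is a function of $(Z_t,U)$.

For $v\in\Gamma$, define $\kappa_\Gamma$ by $\Pr[c_t^*=c,\Gamma'=\Gamma]=\kappa_\Gamma\mu(\Gamma)$. Since $\mu(\Gamma\setminus\{v\})=(M-1)\mu(\Gamma)$, for $|\Gamma|\ge2$ we have
\[
\kappa_\Gamma=\frac{\mu^*(\Gamma)+\mu^*(\Gamma\setminus\{v\})}{M\mu(\Gamma)}
\ge e^{\eta(|\Gamma|-1)}\ge e^{\eta|\Gamma|/2}.
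\]
The pair $(c_t^*,\Gamma_t^*)$ is independent of $(F_t,Z_{>t})$. Hence $\Pr[Y^*=y\mid W_v,U]=\kappa_\Gamma Q_y$, and
\begin{equation}\label{eq:probe}
I(W_v;Z_t\mid U)\ge I(W_v;Y^*\mid U)=\sum_y\kappa_\Gamma\,\E\,\phi(Q_y,R_y).
\end{equation}

\emph{The value of the real meeting.} The function $z\mapsto\E[\phi(P_y,z)\mid U]$ is minimized at $z=\E[P_y\mid U]$. Thus, for any nonnegative functions $z_y$ of $U$,
\begin{equation}\label{eq:variational}
I(W_v;Y_v(t)\mid U)\le\sum_y\E\,\phi(P_y,z_y).
\end{equation}
If $\Gamma=\{v\}$, then $Q_y$ is a function of $U$, and we take $z_y=Q_y$. Otherwise we take $z_y=R_y+4^{-b}\mu(\Gamma)$. In that case $Q_y\le\mu(\Gamma)\le e^{2b}z_y$. Also $\phi(Q_y,z_y)\le\phi(Q_y,R_y)+4^{-b}\mu(\Gamma)$, because the derivative of $\phi$ in its second argument is at most $1$. Lemma~\ref{lemma:scalar} with $a=\eta|\Gamma|/2$ and $\ell=2b$ now yields
\[
\phi(P_y,z_y)\le\kappa_\Gamma\phi(Q_y,R_y)+4^{-b}\kappa_\Gamma\mu(\Gamma)
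+\Bigl(1+\frac{4b}{\eta|\Gamma|}\Bigr)\phi(P_y,Q_y).
\]
This inequality also holds trivially for $\Gamma=\{v\}$. Its middle terms sum over $y$ to $2^{-b}\le1/n$. By (\ref{eq:jensen})--(\ref{eq:variational}), the contribution (\ref{eq:contribution}) is at most
\[
\frac1n+\sum_c\sum_{\Gamma\ni v}\Bigl(1+\frac{4b}{\eta|\Gamma|}\Bigr)\Delta(c,\Gamma).
\]

\emph{Summing over destinations.} Each $\Gamma$ is counted $|\Gamma|$ times, so
\[
\Psi_t-\Psi_{t-1}\le1+\Bigl(5+\frac4\eta\Bigr)b\sum_{c,\Gamma}\Delta(c,\Gamma)
+n\sum_c\sum_{|\Gamma|>5b}\Delta(c,\Gamma).
\]
The first sum is bounded by (\ref{eq:delta}). For the second, $\pi\le1$ and $\E\,\pi(c,\Gamma)=\mu(\Gamma)$ imply
\[
\Delta(c,\Gamma)\le\mu(\Gamma)\ln\frac1{\mu(\Gamma)}\le\mu(\Gamma)\,n\ln M.
\]
By (\ref{eq:mgf}) with $s=1$, the sets with $|\Gamma|>5b$ have total $\mu$-mass $O(n^{-5})$. The last term is therefore $O(1)$.
\end{proof}

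\begin{proof}[Proof of Theorem~\ref{theorem:upper}]
Since $F_{t+1}=(F_t,\xi_t)$, the chain rule gives
\[
\sum_tI(\xi_t;Z_{>t}\mid F_t)\le\sum_tI(\xi_t;Z\mid F_t)\le H(Z).
\]
The messages are independent and each couple is counted twice below, so
\[
\Psi_0=\sum_vI(W_v;Z\mid W_{\bar v})\le\sum_vI(W_v,W_{\bar v};Z)\le2H(Z).
\]
Lemma~\ref{lemma:step} and (\ref{eq:entropy}) then give $\Psi_L=O(LBb^2)$. If $\lambda$ is achievable, Fano's inequality gives $\Psi_L\ge(1-o(1))\,n\lambda bL\ln2$ as $L\to\infty$. Hence $\lambda=O(Bb/n)$.
\end{proof}

\section{Virtual Server Framework}\label{section:server}

We now construct a protocol that gains a logarithmic factor over forwarding. We first design a code for an idealized server with a very small working memory. We then show that the relay buffers can emulate many such servers at once.

\subsection{Server Model}

A \emph{server} handles $N$ flows. Each flow has $D$ \emph{payloads} of $b_0=\lfloor b/4\rfloor$ bits. The server has one register, initially zero, and runs a fixed list of $\Lambda$ instructions of three kinds.
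\begin{itemize}
\item \emph{Deposit.} A designated source submits its next payload, or a designated destination submits one bit saying whether it received the latest broadcast. Deposits are kept and never changed.
\item \emph{Read.} The register is replaced by a prescribed function of itself and one designated earlier deposit.
\item \emph{Broadcast$(p)$}, where $0<p\le1/2$. The register is transmitted. Given the past, the $N$ destinations receive it independently, with a common probability that is at least $p$ and may depend on the past.
\end{itemize}
Fresh public random choices may be drawn between instructions, and the functions used in later reads may depend on them. The \emph{cost} $\mathcal C$ of the program is the sum of its broadcast parameters $p$.

\begin{lemma}\label{lemma:code}
For every $g=2^J$ with $J\ge1$, there is a program with $g\le N\le\Lambda\le2^{O(g)}$, a register of $b_0+O(g)$ bits, and cost
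\[
\tfrac12\le\mathcal C\le2ND/g,
\]
under which the destinations decode at least $3ND/8$ payloads in expectation. Whatever the receptions are, no payload is decoded wrongly. Which payloads are decoded depends only on the receptions and the public random choices.
\end{lemma}

The proof is in \ref{appendix:code}. The code repeatedly adds two symbols, each of which has been overheard by all destinations of the other. Each round doubles the number of destinations served by a symbol. The decoding instructions of one round are placed inside the symbols and are coded again in the next round. As a result, $O(g)$ header bits suffice for a symbol that serves $g$ destinations.

\subsection{Emulation by Relay Buffers}\label{subsection:emulation}

Take the program of Lemma~\ref{lemma:code} and put
\begin{equation}\label{eq:parameters}
r=\Lambda^2,\qquad K=20\Lambda r^4.
\end{equation}
Assume that $n\ge16K^2B$.

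\textbf{Contacts.} In every slot, each cell with at least two occupants selects a uniformly random pair of them, using the public string. We call this pair a \emph{contact}. A given pair is a contact with probability $q$, where $M^{-1}(1-1/M)^{n-2}\le q\le M^{-1}$. Thus $q=\Theta(1/n)$. A node is in at most one contact per slot, and two given distinct pairs are both contacts with probability at most $M^{-2}=O(q^2)$.

\textbf{Districts.} Choose a prime $\Pi$ with $n/(8K)\le\Pi\le n/(4K)$. Then $\Pi\ge\max\{B,2K\}$. Label $2K\Pi$ of the couples by $\{0,\dots,2K-1\}\times\mathbb Z_\Pi$. For $0\le\alpha<B$ and $\beta\in\mathbb Z_\Pi$, the couples with labels $(x,\alpha x+\beta)$ form a \emph{district}. There are $B\Pi$ districts, each labelled couple is in $B$ of them, and two couples share at most one.

A node keeps one \emph{record} of at most $b/2$ bits for each of its districts. When a contact joins nodes from different couples of a common district, each transmits its record for that district. Nothing else is ever transmitted. Districts therefore do not compete for buffer space or for transmissions.

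\textbf{Roles.} Each district is divided into four classes of $K$ nodes, with partners in the same class: \emph{terminals}, \emph{stores}, \emph{processors} and \emph{beacons}. The district runs $\Lambda r^2=K/(20r^2)$ servers in lockstep. Each server is assigned $N$ terminal couples of its own and handles one flow from each. This is possible because $N\Lambda r^2\le K/2$.

A nonempty record contains a server number, a deposit or a register value, and $O(1)$ counters and flags. It takes $b_0+O(g)$ bits. Initially each server has $r$ predetermined processors holding the zero register, and all other nonterminal records are empty.

\textbf{Spraying.} To \emph{spray} $k\le r^2$ copies of an item into a class, a node gives a copy to each empty node of that class that it contacts, until $k$ copies are placed. A spray lasts $\lceil8r^2/(qK)\rceil$ slots and is abandoned if it is unfinished by then.

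\textbf{Instructions.} The three kinds of instruction are carried out as follows.
\begin{itemize}
\item \emph{Deposit.} During $B$ slots, sources load the required payloads from their local queues into their records. The designated terminal then sprays one copy of its deposit, tagged with the instruction number, into the stores.
\item \emph{Read.} The store holding the designated deposit sprays $r^2$ copies into the beacons. Meanwhile each current processor sprays $r-1$ copies of its register into the processors. A listening period of $\lfloor1/(qr^3)\rfloor$ slots follows. A processor that contacts a beacon of its own server in this period updates its register, once. At the end, all other processors and all beacons are emptied.
\item \emph{Broadcast$(p)$.} Each processor sprays $r$ copies of its register into the beacons. A listening period of $\lceil4p/(qr^2)\rceil$ slots follows. A destination receives the broadcast if it contacts a beacon of its own server in this period, and it notes the outcome in a flag. The beacons are then emptied.
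\end{itemize}
A read multiplies the processors of a server by $r$ and then keeps each with probability about $1/r$. Their number therefore stays close to $r$ without any coordination. We call one execution of the whole program a \emph{run}.

\begin{lemma}\label{lemma:emulation}
Suppose that $g$ exceeds a sufficiently large constant, $n\ge16K^2B$, and a record fits in $b/2$ bits. Then the following hold.
\begin{enumerate}
\item A run lasts a fixed number $O(n\mathcal C/r^2)$ of slots.
\item Every broadcast received has the value that the program prescribes for the submitted deposits. The receptions do not depend on the payload values.
\item The run of any one server can be coupled with an execution in the server model so that they agree with probability at least $3/4$.
\end{enumerate}
\end{lemma}

The proof is in \ref{appendix:emulation}.

\subsection{Derivation of $T_c$}

\begin{theorem}\label{theorem:lower}
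In the network of Section~\ref{section:preliminaries}, for $1\le B\le n/2$ and $b\ge\log_2n$,
\[
T_c=\Omega\!\left(\frac Bn\log\frac nB\right).
\]
\end{theorem}

\begin{proof}
Since $T_c$ is nondecreasing in $B$, we may assume that $n/B$ exceeds any given constant. Let $g$ be the largest power of two not exceeding $c_0\log_2(n/B)$, where $c_0>0$ is a small constant. We have $K=2^{O(g)}$, and a record takes $\lfloor b/4\rfloor+O(g)$ bits. So the hypotheses of Lemma~\ref{lemma:emulation} hold when $c_0$ is small enough.

The network runs $B\Pi K/(20r^2)\ge Bn/(160r^2)$ servers. By Lemmas~\ref{lemma:code} and~\ref{lemma:emulation}, each delivers at least $(3/8-1/4)ND$ payloads per run in expectation. The expected number of payloads delivered per slot is therefore
\[
\Omega\!\left(\frac{Bn}{r^2}\cdot ND\cdot\frac{r^2}{n\mathcal C}\right)=\Omega(Bg).
\]

To share this rate equally, perform $n$ consecutive runs, resetting the records after each. Use the $n$ relabellings obtained by shifting the couples cyclically and optionally exchanging the two nodes of every couple. Each flow then takes the place of every flow exactly once.

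For each flow, such a cycle of runs is one use of a memoryless channel on blocks of payloads. Every payload is either received correctly or erased, and the erasures do not depend on the payloads of any flow. The capacity of this channel is the expected number of unerased bits. By the channel coding theorem, the sources can fill their local queues with codewords that achieve $\Omega(b_0Bg/n)$ bits per slot for every flow. Since $b_0=\Theta(b)$ and $g=\Theta(\log(n/B))$, the theorem follows.
\end{proof}

\begin{theorem}\label{theorem:main}
(\textbf{Main result}) Fix $\varepsilon>0$ and $A>1$. In the network of Section~\ref{section:preliminaries}, let $\log_2n\le b\le A\log_2n$ and $1\le B\le n^{1-\varepsilon}$. Then the throughput capacity over all protocols is
\[
T_c=\Theta\!\left(\frac{B\log n}{n}\right)\quad\text{packets/slot},
\]
with constants depending only on $\varepsilon$, $A$, $d_1$ and $d_2$.
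\end{theorem}

\begin{proof}
Combine Theorems~\ref{theorem:upper} and~\ref{theorem:lower}, using $\log(n/B)\ge\varepsilon\log n$.
\end{proof}

\begin{corollary}\label{corollary:gain}
Under the assumptions of Theorem~\ref{theorem:main}, $T_c$ is larger by a factor $\Theta(\log n)$ than the best throughput of schemes that only store, copy and forward whole packets. This holds even if those schemes are not charged for their headers.
\end{corollary}

\begin{proof}
In such a scheme at most $n(B+1)$ packets are accessible at the start of a slot. An undelivered packet shares a cell with its destination with probability $1/M$. The per-flow throughput is thus at most $d(B+1)/n$. Conversely, two-hop relaying achieves $p_{sd}+p_{sr}B/(n-2+B)$, where $p_{sd}\ge0$ and $p_{sr}=\Theta(1)$ in this network \cite[Corollary~2 and Section~5.1]{Liu}.
\end{proof}

\section{Discussions}\label{section:discussions}

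The upper bound survives two natural additions to the model.

\begin{corollary}\label{corollary:control}
Let each node have unlimited background storage, from which it may reload its relay buffer before learning its next position. Let a controller that knows all messages and all past positions broadcast $f$ bits to every node before each slot. Then, for $B\ge1$ and $b\ge\log_2n$,
\[
T_c=O\!\left(\frac{Bb+f}{n}\right).
\]
\end{corollary}

\begin{proof}
Section~\ref{section:upper} uses only two facts about $S_v(t)$: it has $(B+1)b$ bits, and it is determined by what $v$ knew before $\xi_t$ was drawn. Let $\Xi$ be the list of all controller broadcasts. Repeat the proof with $(Z_{>t},\Xi)$ and $(Z,\Xi)$ in place of $Z_{>t}$ and $Z$. The only change is that (\ref{eq:entropy}) becomes $H(Z,\Xi)=O(L(Bb+f))$.
\end{proof}

Thus a controller can raise the throughput far above $Bb/n$ only by broadcasting, to the whole network, $\Omega(1)$ bits for every packet delivered.

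\begin{remark}
The bounds match only in the regime of Theorem~\ref{theorem:main}. For general $B\le n/2$ they differ by a factor $O(b/\log(n/B))$, and Theorem~\ref{theorem:upper} says nothing when $Bb\ge n$. The upper bound also does not cover a source that searches its entire local queue after seeing whom it has met. The protocol of Section~\ref{section:server} has large constants and long delays, and serves only to establish the order of the capacity.
\end{remark}

\section{Related Work}\label{section:related}

The closest studies of buffer-limited MANETs are \cite{Herdtner} and \cite{Liu}. Both concern packet forwarding, and we take our network and node models from the latter. Zhang, Zhu and Fang \cite{Zhang} studied throughput, delay and storage under random linear coding. Ying, Yang and Srikant \cite{Ying} and Kong, Yeh and Soljanin \cite{Kong} used erasure codes to improve throughput--delay tradeoffs. Urgaonkar and Neely \cite{Urgaonkar} gave a six-node example in which network coding increases the capacity of a cell-partitioned network. These works do not bound arbitrary codes under a buffer constraint.

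The principle behind Lemma~\ref{lemma:code} is to turn overheard symbols into symbols wanted by more and more receivers. It comes from the feedback codes of Gatzianas, Georgiadis and Tassiulas \cite{Gatzianas} and Wang \cite{Wang}, and from the scheme of Maddah-Ali and Tse \cite{MAT}. The first two papers account for the overhead of their own schemes. Theorem~\ref{theorem:upper} shows that, in our network, the packet length limits the gain of every scheme.

Logarithmic coding gains are known in other problems with random side information. Shanmugam \emph{et al.}\ \cite{Shanmugam} showed that clique-cover delivery with random caching needs a number of packets exponential in the gain. Golovnev, Regev and Weinstein \cite{Golovnev} determined the order of the scalar linear index coding rate of random graphs. Their converses restrict the code, whereas ours charges for the information on which the code depends.

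Three further ideas are borrowed. Comparing a receiver with a statistically equivalent one is standard in converses with delayed channel knowledge, as in \cite{MAT}. Lemma~\ref{lemma:cells} is an entropy inequality of Brascamp--Lieb type \cite{Carlen}. Emulating a register machine by random pairwise meetings is familiar from population protocols \cite{Angluin}.

\section{Conclusion}\label{section:conclusion}

We bounded the information-theoretic capacity of a buffer-limited cell-partitioned MANET with i.i.d.\ mobility, with all signalling carried in the packets. For packets of $\Theta(\log n)$ bits and $B\le n^{1-\varepsilon}$, the capacity is $\Theta(B\log n/n)$. In this regime the $B/n$ law of two-hop relaying is within a logarithmic factor of the best that any protocol can do, and coding across flows recovers that factor. The exact dependence on the packet length for longer packets remains open, as does the capacity under correlated mobility such as the random walk.

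\appendix

\section{Proofs of Lemmas~\ref{lemma:scalar} and~\ref{lemma:cells}}\label{appendix:inequalities}

\textbf{Proof of Lemma~\ref{lemma:scalar}:} The case $y=0$ is immediate. Otherwise put $u=\ln(y/z)\le\ell$, $\theta=a/\ell$ and $\psi(s)=e^s-1-s$. Direct calculation gives
\[
\phi(x,z)=\phi(x,y)+\phi(y,z)+(x-y)u,\qquad\phi(y,z)=y\psi(-u).
\]
The inequality $\phi(x,ye^{\theta u})\ge0$ rearranges to
\[
(x-y)\theta u\le\phi(x,y)+y\psi(\theta u).
\]
It therefore suffices to prove that
\begin{equation}\label{eq:psi}
\psi(\theta u)/\theta\le(e^a-1)\psi(-u).
\end{equation}

For $u\le0$ we have $\psi(\theta u)\le\theta^2u^2/2\le\theta^2\psi(-u)$, and $\theta\le e^a-1$. This gives (\ref{eq:psi}).

For $0<u\le\ell$, convexity of the exponential gives
\[
\frac{\psi(\theta u)}{\theta}\le\frac u2\bigl(e^{\theta u}-1\bigr)\le\frac{u^2}{2\ell}(e^a-1).
\]
Also $e^{-u}\ge(2-u)/(2+u)$, so $\psi(-u)\ge u^2/(2+u)\ge u^2/(2\ell)$. This again gives (\ref{eq:psi}). \qed

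\medskip
\textbf{Proof of Lemma~\ref{lemma:cells}:} Let $(p_c)$ be a probability vector on the cells, and put $u=1/M\le1/2$. We have $\phi(x,y)\le(x-y)^2/y$, and $\phi(x,y)\ge(x-y)^2/2$ for $x,y\in[0,1]$. Hence $\phi(1-p_c,1-u)\le4\phi(p_c,u)$, and
\begin{equation}\label{eq:one_node}
\sum_c\bigl[\phi(p_c,u)+\phi(1-p_c,1-u)\bigr]\le5\sum_c\phi(p_c,u).
\end{equation}
Each bracket is the relative entropy of a Bernoulli$(p_c)$ variable with respect to a Bernoulli$(u)$ variable.

Let $\xi(v)$ be the position of node $v$, and let $\iota_{v,c}$ be the indicator of $\xi(v)=c$. Put $H_v=(Z,F,\xi(1),\dots,\xi(v-1))$. The chain rule gives
\[
I(\Gamma_c;Z\mid F)=\sum_vI(\iota_{v,c};Z\mid F,\iota_{1,c},\dots,\iota_{v-1,c})\le\sum_vI(\iota_{v,c};H_v).
\]
Applying (\ref{eq:one_node}) to the law of $\xi(v)$ given $H_v$ yields $\sum_cI(\iota_{v,c};H_v)\le5I(\xi(v);H_v)$. Finally, independence and the chain rule give $\sum_vI(\xi(v);H_v)=I(\xi;Z\mid F)$. \qed

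\section{Proof of Lemma~\ref{lemma:code}}\label{appendix:code}

\textbf{Parameters.} Put $p_J=1/2$. For $0\le j<J$ put
\[
p_j=4^{j-J},\qquad\delta_j=2^{j-J-4},\qquad k_j=1+\delta_j^{-1}p_j^{-2^j},
\]
\[
s_j=\delta_j^{-2},\qquad\ell_j=(k_j-1)s_j.
\]
Then $\sum_j\delta_j\le1/16$ and $2\le k_j\le\ell_j$. Substituting $i=J-j$ gives
\begin{equation}\label{eq:header}
\sum_{j<J}\log_2\ell_j=\sum_{i=1}^J\bigl(3(i+4)+2gi2^{-i}\bigr)=O(g).
\end{equation}
Let $N=\prod_jk_j$ and $D=\prod_j\ell_j$. Both lie between $g$ and $2^{O(g)}$.

\textbf{Groups.} Index the flows by $\prod_{j=0}^{J-1}\{1,\dots,k_j\}$. A \emph{level-$j$ group} is a product set whose factors $0,\dots,j-1$ have two elements and whose other factors have one. It contains $2^j$ flows. For $j<J$, two level-$j$ groups are \emph{neighbours} if they differ exactly in factor $j$. Each group has $k_j-1$ neighbours, and these are pairwise disjoint. Every level-$(j+1)$ group is the union of a unique pair of neighbours.

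\textbf{Symbols.} A symbol has a payload field and $J$ pointer fields. Pointer field $j$ holds two numbers in $\{0,\dots,\ell_j\}$. By (\ref{eq:header}), a symbol has $b_0+O(g)$ bits. Each level-$j$ group owns a list of
\[
D_j=\prod_{i<j}s_i\prod_{j\le i<J}\ell_i
\]
symbols, in which the pointer fields $j,\dots,J-1$ are zero. For $j<J$ the list is divided into blocks of length $\ell_j$. The level-$0$ symbols are the payloads.

\textbf{Encoding.} The sources first deposit all payloads. Then, for $j=0,\dots,J$ in turn, each level-$j$ symbol is computed and broadcast with parameter $p_j$. After each broadcast, all destinations deposit their reception bits.

For $j<J$, we also draw after each broadcast a public uniformly random ordering of the neighbours of the symbol's group. The \emph{target} of the symbol is the first neighbour all of whose destinations received it. If there is none, the symbol is called \emph{bad}, and its target is the first neighbour in the ordering.

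Let $G,G'$ be neighbours. For each block number and each $1\le i\le s_j$, we define one symbol of $G\cup G'$ as follows. Its two \emph{children} are the $i$th symbol with target $G'$ in that block of $G$, and the $i$th symbol with target $G$ in that block of $G'$. Either child may be missing. The new symbol is the bitwise XOR of its existing children, with their positions in their blocks written into pointer field $j$. Position $0$ marks a missing child.

This gives $G\cup G'$ exactly $D_js_j/\ell_j=D_{j+1}$ symbols. From one level to the next, the number of groups is multiplied by $(k_j-1)/2$ and the number of symbols per group is divided by $k_j-1$. So level $j$ has $ND/2^j$ symbols in total, and
\[
\mathcal C=ND\Bigl(\sum_{j<J}2^{-j}4^{j-J}+\frac1{2g}\Bigr)\le\frac{2ND}{g}.
\]
Clearly $\mathcal C\ge p_J=1/2$.

\textbf{Decoding.} The time of a broadcast identifies the group and index of its symbol. Suppose that a destination in $G$ knows a symbol of $G\cup G'$ and its index. Pointer field $j$ identifies the children. If the child in $G$ exists, and the child in $G'$ is missing or was received, the destination clears field $j$ and recovers the child in $G$ by XOR. It also learns the index of that child.

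The destination starts from each level-$J$ symbol that it received and whose group contains it, and descends as far as it can. This never produces a wrong payload, and its success does not depend on the payload values.

\textbf{Losses.} A level-$j$ symbol is bad with probability at most
\[
\bigl(1-p_j^{2^j}\bigr)^{k_j-1}\le e^{-1/\delta_j}\le\delta_j.
\]
By symmetry, its target is uniform among the neighbours, given everything before its broadcast. The number of symbols in a block with a given target is therefore binomial with mean $s_j$. Its expected excess over $s_j$ is at most $\sqrt{s_j}=\delta_js_j$. So an expected fraction at most $\delta_j$ of the level-$j$ symbols have no parent.

A payload is decoded unless one of three things happens on the path from it to level $J$. Some symbol below level $J$ has no parent, some symbol has a bad sibling, or the destination misses the level-$J$ symbol. At most $2^j$ payloads lie below a level-$j$ symbol, and each symbol has at most one sibling. The expected fraction of payloads lost is thus at most $2\sum_j\delta_j+1/2\le5/8$.

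\textbf{Computing a symbol.} The name of a symbol and the address of a deposit take $O(g)$ bits each. The target of a named symbol is found by scanning its reception bits. The two positions that identify the children of a named symbol are found by scanning two blocks and counting targets. Neither task needs the value of any symbol, and each uses $O(g)$ bits of work space and $2^{O(g)}$ reads.

A symbol is the XOR of the payloads at the leaves of its tree of descendants and of the position pairs at the internal vertices, each placed in its own field. We accumulate this XOR by a depth-first traversal. The stack holds one position pair and $O(1)$ further bits per level, which is $O(g)$ bits by (\ref{eq:header}). Together with the root, it determines the name of the current vertex. So a symbol is computed with a register of $b_0+O(g)$ bits and $2^{O(g)}$ reads.

The addresses of these reads depend on the data. To obtain a fixed instruction list, replace each read by a pass over all deposits made so far, in which the register ignores all but the one it wants. Then pad to the worst-case number of passes. There are $2^{O(g)}$ deposits and symbols, so $N\le\Lambda\le2^{O(g)}$. \qed

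\section{Proof of Lemma~\ref{lemma:emulation}}\label{appendix:emulation}

By (\ref{eq:parameters}) and the hypothesis on $n$, we have $1/q=\Omega(B\Lambda^2r^8)$.

\textbf{Duration.} A run lasts at most
\[
\Lambda\Bigl(B+\frac{8r^2}{qK}+\frac1{qr^3}+2\Bigr)+\frac{4\mathcal C}{qr^2}
=O\!\left(\frac{1+\mathcal C}{qr^2}\right)
\]
slots. Since $\mathcal C\ge1/2$ and $q=\Theta(1/n)$, part 1 follows.

\textbf{Consistency.} Each deposit is held by at most one store. A processor survives a read only if it has seen the designated deposit. By induction, all surviving processors of a server hold the register value that the program prescribes. Which records are occupied, and by which server, depends only on the contacts. This proves part 2.

\textbf{Coupling.} Fix a server. At the start of an instruction, let $z$ be its number of processors, and let $z_{\rm tot}$ be the total number of occupied processors in its district. We declare \emph{failure} the first time that one of the following occurs:
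\begin{enumerate}
\item[(a)] $z_{\rm tot}>K/(2r)$;
\item[(b)] a spray of this server is left unfinished;
\item[(c)] the coupling of a listening period, described below, fails;
\item[(d)] $z\notin[r/2,2r]$.
\end{enumerate}
We bound the probability that each of these is the first to occur.

(a) In a read, a server has at most $r^2$ beacons. Each processor therefore survives with probability at most $r^2q/(qr^3)=1/r$, after the number of processors has been multiplied by at most $r$. Thus $z_{\rm tot}$ is a nonnegative supermartingale starting at $K/(20r)$. By the maximal inequality, (a) has probability at most $1/10$.

(b) Before (a) occurs, no spray can fill more than half of its target class. Indeed, the stores hold at most $\Lambda K/(20r^2)$ items, and the processors and the beacons each hold at most $\max\{rz_{\rm tot},K/20\}\le K/2$. An unfinished spray therefore places a copy in each slot with conditional probability at least $q(K/2-2)\ge qK/4$. Comparison with a binomial variable of mean at least $2r^2$ and the Chernoff bound show that it remains unfinished with probability at most $e^{-r^2/4}$. The server performs $O(\Lambda r)$ sprays before failure. So (b) contributes $O(1/\Lambda)$.

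(c) Consider a listening period before failure, and condition on the past. The server has $h\le2r^2$ beacons and $l\le2r^2$ listeners, namely its processors or its destinations. No listener is a beacon or the partner of one.

In one slot, each listener contacts one of these beacons with probability exactly $hq$. Two given listeners both do so with probability $O(h^2q^2)$. Hence the set of listeners that succeed in the slot equals a given singleton with probability $hq-O(lh^2q^2)$, and has two or more elements with probability $O(l^2h^2q^2)$. The same estimates hold for $l$ independent Bernoulli$(hq)$ variables. The two laws are thus within total variation distance $O(r^8q^2)$.

We couple them slot by slot. There are $O(\Lambda/(qr^2))$ listening slots in a run, so (c) contributes $O(\Lambda r^6q)=O(1/\Lambda)$. In the coupled process, the listeners in a period of $\tau$ slots succeed independently, each with probability $1-(1-hq)^\tau$.

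(d) In a coupled read, $h=r^2$ and $\tau=\lfloor1/(qr^3)\rfloor$. The success probability $\rho$ therefore satisfies $1-O(1/r)\le r\rho\le1$. The new value of $z$ is binomial with parameters $rz$ and $\rho$. Before failure, each read thus changes $z$ by an amount with conditional mean $O(1)$ and conditional variance at most $2r$.

The accumulated drift is $O(\Lambda)$, which is below $r/4$ for large $\Lambda$. The stopped martingale part has variance at most $2r\Lambda$. By Kolmogorov's inequality, it ever exceeds $r/4$ in absolute value with probability $O(\Lambda/r)=O(1/\Lambda)$. This bounds the contribution of (d).

The total failure probability is at most $1/10+O(1/\Lambda)$. This is at most $1/4$, because $\Lambda\ge g$ is large.

Finally, in a coupled broadcast before failure, $h=zr\ge r^2/2$. The destinations receive it independently, with common probability at least $1-e^{-2p}\ge p$. We define an execution in the server model by using these coupled receptions up to failure, and fresh independent receptions with probability $p$ afterwards. It agrees with the run whenever there is no failure. This proves part 3. \qed

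\end{document}
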